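# Geometric Learning from Encounters in Biobotic Networks: The Optimal Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mapping of an unknown planar environment by $N$ agents that move as correlated random walks and record only whom they meet and when. Dirafzoon, Bozkurt and Lobaton showed that shortest paths in the encounter graph approximate geodesic distances, under assumptions on sampling, connectivity and landmark density, and with the detection radius $r$ neglected. We give a polynomial-time estimator that uses the same records, and we analyze it from the motion model alone. For $(\log N)^{70}/N\le r\le(\log N)^{-50}$, it recovers all geodesic distances between landmarks with error $O(\log N/N)$. This is the minimax rate, and it cannot be improved even if every trajectory is observed exactly. With no landmarks at all, the estimator recovers the environment in Gromov–Hausdorff distance, and its persistence diagrams in bottleneck distance, with error $O(\log N/N)$.

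## I. Introduction

Cyborg insects, or *biobots*, can enter collapsed structures where cameras, satellite positioning and odometry are of little use. A short-range radio still lets each of them record its encounters with the others. It is natural to ask how accurate a map these records can give, and how much is lost by having no coordinates.

The closest work is that of Dirafzoon, Bozkurt and Lobaton [1], which builds on [2] and follows Walker's study of encounter traces [3]. They join two encounter events when these share an agent, weight the edge by the elapsed time, and identify all events at the same static agent, or *landmark*. Their main result [1, Theorem 2] compares the resulting shortest-path metric $d_G$ with the geodesic metric $d_M$ between landmarks:
$$d_M\le d_G\le(1+\lambda_3)\,d_M,\qquad \lambda_3=\tau/\varepsilon-1+4\delta_e\tau/\varepsilon^2 .$$
It assumes that events are $\delta_e$-dense in space-time and that events within distance $\varepsilon$ are joined by an edge of weight at most $\tau$. The detection radius is neglected. Their bounds for general events and for persistence diagrams have a further error of the order of the landmark spacing. No rate in the number of agents is proved.

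That analysis adapts the theory of Isomap [4], which was developed further in [5]. Distance estimation from static random geometric graphs is studied in [6], [7]. For moving nodes, [8] infers plausible movements from contacts by a heuristic, and [9] fits trajectories to measured distances. When positions are observed, boundary estimation is treated in [10] and homology recovery from a trajectory in [11]. We know of no earlier convergence rate for mapping from encounters alone.

In this paper we show that the minimax error for distances between landmarks is of exact order $\log N/N$ (Theorems 1 and 2). The lower bound holds even for an observer who sees all trajectories, so the lack of coordinates costs only a constant factor. We make no assumption on sampling, connectivity or landmark density, and we account for the detection radius. The map itself and its persistence diagrams need no landmarks (Theorem 3).

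The estimator is new. In a sparse network, the metric $d_G$ errs on pairs of events by at least a constant times $1/(Nr)$, with probability bounded away from zero (Proposition 1). At $r=N^{-2/3}$, for example, this is $N^{-1/3}$. We go below this scale by using the rigidity of many crossing straight runs. The results are asymptotic, assume exact time stamps, and concern the motion model specified below.

Section II collects background, and Section III states the model. Section IV outlines the method. Section V defines and analyzes the estimator and proves the lower bounds. Section VI treats topological inference, and Section VII concludes.

## II. Mathematical Background

### A. Lipschitz Domains

Fix $\Lambda\ge10$. An *environment* $M$ is the closure of a connected open planar set with diameter at most $\Lambda$ and piecewise $C^1$ boundary. In each disc of radius $1/\Lambda$ centered on $\partial M$, we require $M$ to be the epigraph of a $\Lambda$-Lipschitz function in suitable coordinates. Polygonal obstacles are allowed. The *depth* of a point of $M$ is its distance to the wall $\partial M$.

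We use the following standard facts, with $c_0,C_0>0$ depending only on $\Lambda$.

- **(G1)** Each $x\in M$ has a unit vector $\xi$ with the following property. If $y\in M\cap B(x,c_0)$, $0\le s\le c_0$, and $v$ is a unit vector with $|v-\xi|\le c_0$ (a *cone direction*), then $y+sv$ lies in $M$ at depth at least $c_0s$. If $x\in\partial M$, the open disc $B(x-s\xi,c_0s)$ misses $M$.
- **(G2)** We have $d_M(x,y)\le C_0|x-y|$. The points of depth at most $s$ have area at most $C_0s$.
- **(G3)** For $\sigma\le c_0$ there is a $(1+C_0\sigma)$-Lipschitz map $\Phi_\sigma:M\to M$ that moves points by at most $C_0\sigma$ and whose image has depth at least $\sigma$.

For (G3), add to the identity a multiple of a field obtained by combining the vectors $\xi$ with a partition of unity.

### B. Concentration

Besides the scalar Chernoff and Hoeffding bounds, we use the matrix Chernoff bound [12, Theorem 1.1]. Take independent positive semidefinite matrices of dimension at most $n$ and norm at most $R$, whose expected sum has least eigenvalue $\gamma$. Then their sum has least eigenvalue at least $\gamma/2$, except with probability at most $ne^{-\gamma/(8R)}$.

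### C. Stability of Persistence Diagrams

Let $\mathrm{Dgm}$ denote the Vietoris–Rips persistence diagram in any fixed degree, and $d_B$ the bottleneck distance. For totally bounded metric spaces, [13, Theorem 5.2] gives
$$d_B(\mathrm{Dgm}\,X,\mathrm{Dgm}\,Y)\le2\,d_{GH}(X,Y).\tag{1}$$

## III. Problem Formulation

### A. Motion Model

There are $N$ independent moving agents, with positions $X_i(t)$ for $0\le t\le T$. Each starts with uniform position and direction and moves at unit speed. At the times of a Poisson process of rate $\lambda$ it *tumbles*, choosing a new uniform direction. This is the correlated random walk of [1], without pauses or deflections by other agents.

The law at the wall is not specified in [1]. We use the cosine law: the outgoing angle $\phi$ with the inner normal has density $\frac12\cos\phi$. A *turn* is a tumble or a wall hit, and a *run* is the motion between turns.

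There may also be up to $N$ static landmarks at arbitrary deterministic points of $M$. The word "agent" will mean a moving agent. Constants $c,C>0$ depend only on $\Lambda,\lambda,T$, and $N$ is large in terms of these.

Without tumbles, the uniform law of position and direction is stationary, and the process is invariant under reversal of time and velocity [14, Theorems 2.4 and 2.5]. Resampling the direction at independent Poisson times preserves both properties. We record three consequences.

- **(M1)** Even given its tumble times, an agent's state at any time is uniform. It therefore comes within $a$ of a given 1-Lipschitz curve during an interval $J$ with probability at most $Ca(|J|+a)$, by a union bound over times spaced by $a$.
- **(M2)** Given its state at any time, with probability at least $e^{-\lambda T}$ the agent follows the corresponding straight line, forward and backward, for as long as that line stays inside $M$.
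- **(M3)** At each turn the new direction has bounded conditional density. By (G1), the new run lasts at least $c_0$ with probability at least $c$. Hence, from any state and in either direction of time, the number of turns has an exponential tail.

### B. Sensing and Processing

An *encounter* or *event* $e$ is a maximal interval $[t_e^-,t_e^+]$ during which two participants are within Euclidean distance $r$. As in [1], the record consists of this interval and the two IDs. Turns are not reported. The estimator knows $N,r,\Lambda,\lambda,T$.

Let $t_e$ be the midpoint of the interval. An event involving a landmark is identified with that landmark. The position of any other event is that of its lower-numbered agent at time $t_e$.

### C. Objective

We seek a finite metric space close to $(M,d_M)$, with a point of it assigned to every landmark and event.

Put $L=\log N$. The *clearance* of $(x,t)$ is the minimum of $t$, $T-t$ and the depth of $x$. An event is *regular* if, at time $t_e$, its lower-numbered agent has clearance at least $L^{-28}$ and is at least $L^{-28}$ in time from its nearest turn. By (G2) and (M1), an agent fails these conditions for an expected fraction $O(L^{-28})$ of the time.

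## IV. Methodology

We use shortest paths only to build coarse local charts. Inside a chart, most agents move in straight lines, and their encounters determine these lines up to a common isometry. A sequence of linear programs finds the lines while discounting the agents that turn. We then glue the charts, locate the walls as places where many agents rebound, and measure distances in the reconstructed domain.

Building and aligning local patches is a familiar scheme in sensor localization [15], and convex programs are used against corrupted measurements in [16]. Lemma 6 is a quantitative form of the classical fact that a field with zero symmetric gradient is an infinitesimal rigid motion.

Until Section V-C we assume $L^{70}/N\le r\le L^{-50}$. Set
$$\nu=Nr,\quad h=L^{-30},\quad \beta=L^{-5},\quad\kappa=L^{-7},\quad \epsilon=\kappa h,\quad \ell=h/L^2,\quad m=\nu h^2\ge L^{10}.$$

A *grid time* is a multiple $t_0$ of $\epsilon$. Its *window* is $I=[t_0-4h,t_0+4h]$, considered only when $I\subset[0,T]$. Relative to a window, an agent is *straight* if it does not turn in $I$. Its *partners* are the agents in contact with it at some time in $I$. A set $S$ of agents is *sparse* if every agent has at most $L^7m$ partners in $S$.

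For an encounter of straight agents $i,j$ contained in $I$, let $w=v_i-v_j$ be the relative velocity and $o_e=X_i(t_e)-X_j(t_e)$ the *offset*. Then
$$o_e\perp w,\qquad |o_e|^2=r^2-\tfrac14|w|^2(t_e^+-t_e^-)^2.\tag{2}$$
When $|w|\ge1/2$, the encounter has *type 0* if $|o_e|\le\kappa r$, and *type 1* if $r/2\le|o_e|\le r/2+\kappa r$.

## V. Geometric Estimation and Analysis

### A. Metric Estimation

Searches for points, affine maps and isometries run over bounded grids of mesh $N^{-30}$. If a step has no admissible choice, it makes an arbitrary one.

**Step 1: Coarse metric.** A journey follows agents forward or backward in time, at cost 1 per unit of time. It may change agents during an encounter, at cost $r$. Let $D((i,t),(j,s))$ be the least cost of a journey from $(i,t)$ to $(j,s)$. Changes can be restricted to $t$, $s$ and the endpoints of encounters, so this is a finite shortest-path problem. Clearly
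$$D((i,t),(j,s))\ge\max\{|X_i(t)-X_j(s)|,\ |t-s|\}.\tag{3}$$

**Step 2: Charts.** For each agent $a$ and grid time $t_0\in[Lh,T-Lh]$, count the agents $j$ with $D((a,t_0),(j,t_0))\le1000h$. Call $(a,t_0)$ a *center* if its count is at least $1-1/L$ times the largest count. The *members* of its chart are the $j$ with $D((a,t_0),(j,t_0))\le10h$.

Let $\theta_1,\theta_2,\theta_3$ be unit vectors at mutual angles $2\pi/3$. Choose agents $a_1,a_2,a_3$ such that, at time $t_0$, the $D$-distances among $a,a_1,a_2,a_3$ match the distances among $0,100h\theta_1,100h\theta_2,100h\theta_3$ within $L^{3/2}\epsilon$. For each member $j$, let $U_j^0$ be the affine function of $t$ that agrees at both ends of $I$ with
$$-\frac1{300h}\sum_{p=1}^3D((a_p,t_0),(j,t))^2\,\theta_p.\tag{4}$$

**Step 3: Refinement.** Work in one chart, with time measured from $t_0$. Let $\|\cdot\|$ be the maximum norm in the space-time basis $(\theta_p,1)$, and $Q(R)$ its ball of radius $R$ about the origin. Then
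$$\|(x,t)\|=\max_p\frac{|t+2x\cdot\theta_p|}3\le\frac{|t|+2|x|}3,\qquad Q(R)\subset\{|x|\le2R,\ |t|\le3R\}.$$
Let $V_R$ be the set of members $j$ for which the graph of $U_j^0$ meets $Q(R)$. Start with $U=U^0$, $R=h$ and $\rho=\beta h$. A round has three parts.

*(a) Offsets.* For each encounter $e$ of $i,j\in V_R$ contained in $I$, put
$$\hat w=\dot U_i-\dot U_j,\qquad a_e=\big(r^2-\tfrac14|\hat w|^2(t_e^+-t_e^-)^2\big)_+^{1/2}.$$
Drop $e$ if $|\hat w|<1/4$. Otherwise:

- If $\rho\ge r/L$, drop $e$ unless $a_e\le\beta\rho/2$, and set $\hat o_e=0$.
- If $\rho<r/L$, drop $e$ unless $a_e\ge r/4$. Of the two vectors of length $a_e$ perpendicular to $\hat w$, let $\hat o_e$ be the one nearer to $U_i(t_e)-U_j(t_e)$.

Finally, drop $e$ if $|U_i(t_e)-U_j(t_e)-\hat o_e|>3\rho$.

*(b) Linear program.* Find affine maps $u_i:I\to\mathbb R^2$ and numbers $b_i\in[0,1]$, for $i\in V_R$, satisfying
$$|u_i-U_i|_\infty\le\rho\quad\text{on }I,\tag{5}$$
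$$|u_i(t_e)-u_j(t_e)-\hat o_e|_\infty\le\beta\rho+5\rho(b_i+b_j)\quad\text{for all kept }e,\tag{6}$$
$$\big|2\dot U_i\cdot\dot u_i-|\dot U_i|^2-1\big|\le(\beta+b_i)\rho/h\quad\text{whenever }\big||\dot U_i|^2-1\big|\le\rho/h,\tag{7}$$
$$\sum_jb_j\le LNh^3,\qquad\sum_{j\text{ a partner of }i}b_j\le Lm\quad\text{for each of the }N\text{ agents }i.\tag{8}$$

*(c) Refit.* For $i\in V_{R-\ell}$, choose $s_i$ with $(U_i^0(s_i),s_i)\in Q(R-\ell)$, and put $J_i=[s_i-\ell/4,s_i+\ell/4]$. Replace $U_i$ by an affine map $Z$ satisfying
$$|Z(t_e^-)-u_j(t_e^-)|\le r+L^2\beta\rho$$
for all encounters of $i$ with agents $j\in V_R$ that begin in $J_i$, allowing $2L^6m$ exceptional agents $j$.

Now replace $R$ by $R-\ell$ and $\rho$ by $\rho/2$. Stop when $\rho\le N^{-20}$. There are at most $30L$ rounds, so $R$ stays above $3h/4$.

**Step 4: Gluing.** Join two centers if their $D$-distance is at most $h/10$, and take a spanning tree of the largest component. For each tree edge, consider the agents within $D$-distance $h/10$ of the first center at its time $t_0$. Choose an isometry that, for at least half of them, matches their lines in the two charts within $N^{-19}$, both in position at $t_0$ and in velocity. Use these isometries to bring the charts into one frame.

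For a center $(a,t_0)$ in the tree, test whether
$$|U_a(t_e^-)-U_j(t_e^-)|\le r+N^{-19}$$
holds in its chart for all encounters of $a$ with agents $j$ beginning within time $h/10$ of $t_0$, allowing $Lm$ exceptional $j$. If so, call $U_a$, extended affinely to $[0,T]$, the *track* of $(a,t_0)$.

**Step 5: Walls and landmarks.** Fix grid times $t_1$, nearest to $T/2$, and $t_2=t_1+H$. Here $H$ is a small constant, rounded to the grid. Put $\mu=C_1L/N$. The constants $H,c_1,C_1,K$ are fixed in Lemmas 9 and 10.

An agent casts a *wall vote* for $x$ if it has tracks at $t_1$ and $t_2$, their velocities differ by at least $1/2$, and both pass within $4\mu$ of $x$ during $[t_1,t_2]$. Let $x_0$ be the value of some track at its own grid time. Cover $B(x_0,2\Lambda)$ by a grid of closed squares of side $\mu$. Block each square whose center has at least $c_1N\mu H/2$ votes. Let $\hat M$ be the component containing $x_0$ of the union of unblocked squares.

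For a given landmark, an agent with a track $Z$ at $t_1$ *supports* $x$ if it begins an encounter with that landmark at a time $t\in[t_1,t_2]$ with $\big||Z(t)-x|-r\big|\le N^{-10}$. Estimate the landmark's position by a point with the most supporters.

**Step 6: Distances.** Let $Y$ be the set of corners of the squares of $\hat M$, and put $\sigma=(K+3)\mu$. For $y,y'\in Y$, let $d_0(y,y')$ be the least length of a path in $\hat M$ between corners within $(C_0+1)\sigma$ of $y$ and of $y'$, respectively. For $y\ne y'$, set $\hat d=d_0+3\delta$, where $\delta$ is a sufficiently large constant multiple of $\sigma$.

Consider an event with lower-numbered agent $i$. If $i$ has a track at the grid time nearest $t_e$, estimate the event's position by evaluating that track at $t_e$. Otherwise, take the pair with a track that is $D$-nearest to $(i,t_e)$, and evaluate its track at its own grid time. Let $\pi$ send each landmark and event to the point of $Y$ nearest its estimated position.

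The procedure uses polynomially many arithmetic operations and linear programs, of size polynomial in $N$ and the number of records.

### B. Metric Analysis

"With high probability" means with probability at least $1-N^{-2}$. Once such a statement is proved, later deterministic arguments take place on the event that it holds. The first two lemmas replace the sampling and connectivity assumptions of [1].

**Lemma 1 (Sampling).** *With high probability, the following hold.*

*(a) In each window, every agent has at most $L$ tumbles and at most $Cm$ partners that tumble there. At time $t_0$, each disc of radius $10h$ contains at most $CNh^3$ agents that tumble in the window.*

*(b) At each grid time, the number of agents with position in any disc and direction in any arc is within $N^{2/3}$ of its mean. So is the number at depth at least $Lh$.*

*(c) Every unit-speed straight motion of duration at most $10^4h$ and clearance at least $h$ is followed within distance $\epsilon$, without turning, by at least $c\kappa^3Nh^2$ agents.*

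*(d) Suppose $i$ has clearance at least $20h$ and does not turn during an interval $J\subset I$ of length $\epsilon$. For each arc $\Theta$ of length 1 on the unit circle, at least $c\nu\epsilon$ straight agents begin an encounter with $i$ during $J$ at a point $X_i+rn$ with $n\in\Theta$.*

*(e) If $i$ has clearance at least $20h$ at time $t$, then at some time in $[t,t+\epsilon]$ it is in contact with an agent that does not turn in $[t-10h,t+10h]$. For any $i$ and any $t\le T-3L^2h$, it has such a contact with an agent that keeps depth at least $Lh$, without turning, throughout $[t+L^2h,t+2L^2h]$.*

*Proof.* After shrinking or enlarging the sets involved, it suffices to treat polynomially many discs, arcs, motions and intervals. Part (b) is Hoeffding's inequality, and the bound on tumbles is a Poisson tail. The other counts are binomial, after conditioning on the trajectory of $i$ where relevant. The claimed bounds on them all exceed $L^2$, so by Chernoff's inequality we need only estimate the probability for one agent.

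In (a), (M1) gives the probabilities $Crh\cdot h$ and $Ch^2\cdot h$. In (c), prescribe the initial position within $\epsilon/2$ and the direction within $c\kappa$, and use (M2).

In (d), fix the other agent's velocity $v$. The map from entry time and entry normal $n$ to its position at $t_0$ is injective, with Jacobian $r\,(v_i-v)\cdot n$ where this is positive. Integrating over $J$, $\Theta$ and $v$ gives at least $cr\epsilon$.

In (e), take a grid interval of length $\epsilon/2$ inside $[t,t+\epsilon]$, and let $\xi$ be the vector of (G1) at the position of $i$ at its start. The moving disc $B(X_i(s)+r\xi/2,c_0r/2)$ lies in $M$ and within range of $i$. A fixed fraction of the cone directions $v$ differ by at least $c$ from the mean velocity of $i$ on this interval. For these, the curve $X_i(s)-sv$ has diameter at least $c\epsilon$. The lines of velocity $v$ that hit the moving disc therefore have positions filling area at least $cr\epsilon$. Both claims follow from (G1) and (M2). ∎

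**Lemma 2 (Connectivity).** *With high probability, the following holds for every window, either type, every sparse set $S$, and every $(x,t)$ with clearance at least $20h$ and $|t-t_0|\le3h$. Any two straight agents outside $S$ that are within $3\epsilon$ of $x$ at time $t$ are joined by a chain of at most $CL$ encounters of that type. These encounters involve only straight agents outside $S$ and occur within $C\epsilon$ of $(x,t)$.*

*Proof.* Replace $3\epsilon$ by $5\epsilon$ and take $(x,t)$ in a grid of mesh $\epsilon$. Fix the window, the type, the grid point and the two IDs. All failure probabilities below are smaller than any power of $N$, so we can take a union bound over these choices.

Split the IDs into two halves, with both chosen IDs in the first. Let $A$ be the set of straight agents of the first half within $5\epsilon$ of $x$ at time $t$, and put $n=|A|\asymp N\epsilon^2$. For a straight agent $b$ of the second half, let $A_b\subset A$ consist of those it meets in an encounter of the given type within time $C_2\epsilon$ of $t$. Here $C_2$ is a large absolute constant. For other $b$, let $A_b$ be empty. Put $k=\kappa\nu\epsilon=L^{16}m$.

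*Upper bounds.* Given two velocities, the type condition confines the relative position at time $t$ to two strips of width $\kappa r$, parallel to the relative velocity. Thus, for a fixed line $b$, an agent of the first half belongs to $A_b$ with probability at most $C\kappa r\epsilon$. The same bound holds if we triple the widths and lower the speed threshold to $1/4$. Chernoff's inequality on a polynomial net of lines then gives $|A_b|\le Ck$ for every possible line $b$.

Condition on such a first half. The same strip estimate shows that each $a\in A$ belongs to at most $Ck$ sets $A_b$.

*Lower bound.* Take $a,a'\in A$ with $|v_a-v_{a'}|\ge1/2$. A fixed fraction of directions $v_b$ are at least $1/2$ from both velocities. By the inscribed angle theorem, the angle between $v_b-v_a$ and $v_b-v_{a'}$ has sine at least $1/4$. The corresponding strips meet in a parallelogram of area at least $(\kappa r)^2$, within $C\epsilon$ of $x$. A line starting there meets both agents within time $C_2\epsilon$. Hence
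$$\mathbb P(a,a'\in A_b)\ge c(\kappa r)^2.$$

The directions in $A$ are uniform, so we may assume that each is within $1/2$ of at most $n/4$ others. The graph joining the pairs with $|v_a-v_{a'}|\ge1/2$ then has Laplacian at least $n/2$ on vectors of sum zero.

*Expansion.* Let $\mathcal L_b$ be the Laplacian of the clique on $A_b$. These matrices are independent and have norm at most $Ck$. On vectors of sum zero, their expected sum is at least $cN(\kappa r)^2n\ge ck^2$. By the matrix Chernoff bound, their sum is also at least $ck^2$ there. So in the multigraph formed by the cliques, every $B\subset A$ with $|B|\le n/2$ has at least $ck^2|B|$ outgoing edges. All degrees are at most $Ck^2$.

Now let $S$ be any sparse set. Delete the vertices in $S$ and the cliques indexed by $S$. Each remaining vertex loses at most $CkL^7m=o(k^2)$ edges. Every remaining set $B$ with $|B|\le n/2$ therefore has at least $c|B|$ outside neighbors. Balls around the two chosen agents exceed size $n/2$ within $CL$ steps, and so they meet. Each step consists of two encounters. ∎

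**Lemma 3.** *Let $x=X_i(t)$ and $y=X_j(s)$. If $|t-s|\le|x-y|\le1000h$ and $(x,t)$ has clearance at least $|x-y|+50h$, then*
$$D((i,t),(j,s))\le|x-y|+CL\epsilon.$$

*Proof.* Take $z\in[x,y]$ with $|z-x|=(|x-y|+s-t)/2$, and put $\tau=t+|z-x|$. The motions from $(x,t)$ to $(z,\tau)$ and from $(y,s)$ to $(z,\tau)$ have unit speed and total duration $|x-y|$. Extend both by $10h$ at each end, and choose agents following them by Lemma 1(c).

Lemma 1(e) connects each of $(i,t)$ and $(j,s)$, at cost at most $3\epsilon$, to an agent that is straight in the nearest window. Apply Lemma 2 with $S=\emptyset$ at $(x,t)$, $(z,\tau)$ and $(y,s)$. Each of these three transfers costs at most $CL\epsilon$. ∎

**Lemma 4.** *Among the pairs considered in Step 2, those of depth at least $1100h$ are centers, and all centers have depth at least $500h$. Each chart has Euclidean coordinates, with origin at its center, in which $|U_j^0-X_j|\le\beta h$ on $I$ for every straight member $j$.*

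*Proof.* Put $n_0=N\pi(1000h)^2/|M|$. By (3) and Lemma 1(b), all counts are at most $n_0+N^{2/3}$. At depth at least $1100h$, Lemma 3 makes the count at least $(1-CL\kappa)n_0$. At depth below $500h$, the exterior disc in (G1) makes it at most $(1-c)n_0$. This proves the first assertion.

Reference agents $a_1,a_2,a_3$ exist by Lemmas 1(b) and 3. For any admissible choice, (3) and Lemma 3 show that the six Euclidean distances match the template within $2L^{3/2}\epsilon$. In suitable coordinates, therefore,
$$|X_{a_p}(t_0)-100h\theta_p|\le CL^{3/2}\epsilon.$$
Throughout $I$, a member is at distance between $85h$ and $115h$ from these three points, so Lemma 3 applies again. The identity
$$\sum_p|x-100h\theta_p|^2\theta_p=-300hx$$
shows that (4) has error at most $CL^{3/2}\epsilon\le\beta h$. ∎

Members cannot reach the wall during $I$. Hence a member that is not straight must tumble in $I$. The next two lemmas drive the refinement.

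**Lemma 5.** *Suppose $i$ has clearance at least $20h$ and does not turn during an interval $J\subset I$ with $|J|\ge100\epsilon$. Let $Z$ be affine. Suppose $|Z(t_e^-)-X_j(t_e^-)|\le r+\alpha$ for all encounters of $i$ with straight agents $j$ beginning in $J$, apart from at most $L^7m$ agents $j$. Then $|Z-X_i|\le2\alpha$ on $J$.*

*Proof.* The affine map $f=Z-X_i$ attains its largest norm $A$ at an endpoint $s$ of $J$, and we may assume $A>0$. Within time $\epsilon$ of $s$ it changes by at most $A/50$.

Since $\nu\epsilon=L^{23}m$, Lemma 1(d) gives a nonexceptional agent entering at such a time $t$, with normal $n$ within angle $1/2$ of $-f(s)$. Then
$$r+\alpha\ge|rn-f(t)|\ge r-n\cdot f(t)\ge r+A/2.\qquad∎$$

**Lemma 6 (Rigidity).** *Let $F:Q(R)\to\mathbb R^2$. Suppose that on every segment in $Q(R)$ with direction $(v,1)$, $|v|=1$, the map $F$ is within $\eta$ of an affine map and $v\cdot F$ varies by at most $\eta$. Then there are $a\in\mathbb R^2$ and $\omega\in\mathbb R$ with*
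$$|F(x,t)-a-\omega x^\perp|\le C\eta\quad\text{on }Q(R).$$

*Proof.* Rescale to $R=1$. Let $P$ agree with $F$ at the eight vertices and be affine in each coordinate of the basis $(\theta_p,1)$. Interpolating in one coordinate at a time gives $|F-P|\le6\eta$. Thus $v\cdot P$ varies by at most $13\eta$ on each of the segments.

The largest such variation is a seminorm on the finite-dimensional space of polynomial fields of degree at most three. A field $P$ in its kernel satisfies
$$v\cdot\partial_tP+v\cdot(\nabla_xP)v=0\quad\text{for all unit }v.$$
Comparing $v$ with $-v$ shows that $\partial_tP=0$ and that $\nabla_xP$ is skew-symmetric. Hence the kernel consists of the fields $a+\omega x^\perp$. Equivalence of norms on the quotient space finishes the proof. ∎

**Lemma 7 (Refinement).** *At every stage of Step 3, there is an isometry $g$ such that $|U_i-gX_i|\le\rho$ on $I$ for all straight $i\in V_R$.*

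*Proof.* Use the coordinates of Lemma 4, which gives the claim initially. Assume it at the start of a round, and let $g_*$ be the linear part of $g$. For straight $i\in V_R$ we have $|\dot U_i-g_*v_i|\le\rho/(4h)$.

*Offsets.* Consider an encounter of straight agents with $|\hat w|\ge1/4$. It lasts at most $10r$, so (2) gives
$$\big|a_e^2-|o_e|^2\big|\le Cr^2\rho/h.$$

If $\rho\ge r/L$, then
$$\big|a_e-|o_e|\big|\le C\rho\sqrt{rL/h}\le\beta\rho/4,\qquad \kappa r\le\beta\rho/L.$$
So kept encounters have $|o_e|\le\beta\rho$, and every encounter of type 0 passes the test on $a_e$.

If $\rho<r/L$, every encounter of type 1 passes that test. When $a_e\ge r/4$, one of the two candidate vectors is within $Cr\rho/h\le\beta\rho$ of $g_*o_e$. It is the one selected, because the candidates are at least $r/2$ apart and $U_i(t_e)-U_j(t_e)$ is within $2r/L$ of $g_*o_e$.

In both cases,
$$|\hat o_e-g_*o_e|\le\beta\rho.\tag{9}$$
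The last test in (a) therefore drops no encounter of straight agents. In particular, all encounters of one of the two types between straight agents of $V_R$ are kept.

*Feasibility.* Take $u_i=gX_i$, $b_i=0$ for straight agents, and $u_i=U_i$, $b_i=1$ for the others. Then (5) is immediate, (6) follows from (9) and the last test in (a), and (8) follows from Lemma 1(a). For a straight agent, the left side of (7) is $|\dot U_i-g_*v_i|^2\le\beta\rho/h$. For the others, (7) follows from its side condition.

*Consequences of any solution.* Put $S=\{i:b_i>\beta\}$. By (8), every agent has at most $L^6m$ partners in $S$, and
$$|S|\le L^6Nh^3=o(\kappa^3Nh^2).$$
Let $\mathcal G$ be the set of straight agents in $V_R\setminus S$. For $i\in\mathcal G$, put $f_i=g^{-1}u_i-X_i$. This map is affine, and (5) gives $|f_i|\le C\rho$ and $|\dot f_i|\le C\rho/h$.

Straight agents satisfy the side condition of (7). Subtract from (7) its value at the feasible point above, and use $\rho/h\le\beta$. Together with (6) and (9), this gives
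$$|v_i\cdot\dot f_i|\le C\beta\rho/h,\qquad|f_i(t_e)-f_j(t_e)|\le C\beta\rho\tag{10}$$
for agents of $\mathcal G$ and kept encounters between them.

*The error is nearly a rigid motion.* Let $\Omega=Q(R-\ell/2)$. A straight agent that passes within $C\epsilon$ of $\Omega$ is within $5h$ of the center at time $t_0$. It belongs to $V_R$ by Lemmas 3 and 4.

By Lemma 1(c) and the bound on $|S|$, every unit-speed line meeting $\Omega$ is followed within $\epsilon$ on $I$ by an agent of $\mathcal G$. For $(x,t)\in\Omega$, define $F(x,t)=f_i(t)$, using any one $i\in\mathcal G$ with $|X_i(t)-x|\le\epsilon$.

Lemma 2 joins any two choices of $i$ by at most $CL$ kept encounters within $\mathcal G$. By (10) and the bound on $\dot f_i$, their values at time $t$ differ by at most
$$CL(\beta\rho+\epsilon\rho/h)\le CL\beta\rho.$$
An agent following a line on $I$ has velocity within $\kappa$ of the line's. Comparing $F$ with this agent's $f_i$, and using (10), verifies both hypotheses of Lemma 6 with $\eta=CL\beta\rho$.

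Let $a,\omega$ be given by that lemma. Since $|F|\le C\rho$, we have $|\omega|\le C\rho/h$. On $\Omega$, rotation by $\omega$ followed by translation by $a$ differs from $x\mapsto x+a+\omega x^\perp$ by at most $C\omega^2h\le C\beta\rho$. Let $g'$ be this isometry followed by $g$. Then
$$|u_j(t)-g'X_j(t)|\le CL\beta\rho\quad\text{if }j\in\mathcal G\text{ and }(X_j(t),t)\in\Omega.\tag{11}$$

*Refit.* Let $i\in V_{R-\ell}$ be straight. An agent beginning an encounter with $i$ during $J_i$ is then in $\Omega$, since $\beta h+\ell/4+r\le\ell/2$. At most $Cm+L^6m$ such agents lie outside $\mathcal G$. So, by (11), a grid approximation of $g'X_i$ is admissible in (c).

For any admissible $Z$, apply Lemma 5 to $g'^{-1}Z$ with $\alpha=2L^2\beta\rho$. This gives $|Z-g'X_i|\le4L^2\beta\rho$ on $J_i$. Affine extrapolation to $I$ multiplies the error by at most $Ch/\ell$. The new error is thus at most $CL^4\beta\rho\le\rho/2$. ∎

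**Lemma 8 (Tracks).** *After one common isometry, the following hold.*

*(i) If $(a,t_0)$ has a track, it has clearance at least $500h$. On $[0,T]$, the track is within $N^{-15}$ of the straight continuation of some run of $a$ that meets the window.*

*(ii) If $(a,t_0)$ has clearance at least $Lh$ and $a$ is straight, then it has a track.*

*Proof.* By Lemma 7, each chart is accurate within $N^{-20}$, up to an isometry, for all straight agents within $D$-distance $h/2$ of its center at time $t_0$.

For a tree edge, the agents used in Step 4 meet this distance condition in both charts. There are at least $cNh^2$ of them, and all but $CNh^3$ are straight in both windows. Hence a grid approximation of the true change of coordinates is admissible.

Any admissible isometry matches at least a third of these agents while using only agents that are accurate in both charts. By Lemma 1(b), two of them have directions whose angle has sine at least $c$. Their velocities determine the linear part within $CN^{-19}$, and one position then determines the translation to the same accuracy. The tree has at most $N^2$ vertices, so the accumulated error is $O(N^{-17})$.

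By (G3), any two points of depth at least $Lh$ are joined by a path of depth at least $2000h$. Follow it in steps of at most $h/100$ in space and time, choosing nearby agents at grid times by Lemma 1(b). Lemmas 3 and 4 show that all pairs of clearance at least $Lh$ lie in one component. By (G2) and Lemma 1(b), they form a majority of all pairs, so this is the largest component.

A straight $a$ passes the final test of Step 4 by Lemma 1(a). This proves (ii). Conversely, suppose $a$ passes. It has at most $L$ tumbles in the window, so the tested interval contains a turn-free interval $J$ of length at least $h/(10L)$. Lemma 5 gives error at most $4N^{-19}$ on $J$. Extrapolation and gluing now give (i). ∎

From now on we identify the estimator's frame with the true one. In the next two proofs, $c$ and $C$ do not depend on $H,K,C_1$, and we take $H\le\min(c_0/2,T/4)$.

**Lemma 9 (Walls).** *There is $c_1>0$ such that, for $H$ small, $K$ large and then $C_1$ large, the following holds with high probability. Every point within $\mu$ of $\partial M$ has at least $c_1N\mu H/2$ votes, and every point at distance at least $K\mu$ from $\partial M$ has fewer.*

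*Proof.* We compare votes with events that depend on one trajectory only, and are therefore independent across agents.

Fix $y$ in a $\mu$-net of the wall. Consider an agent that behaves as follows:

1. It runs straight from time $t_1-4h$, opposite to a cone direction at $y$.
2. It hits the wall in $B(y,\mu)$ during the middle third of $[t_1,t_2]$.
3. It leaves in a cone direction and runs straight until $t_2+4h$.

Cone directions have normal component at least $c_0$ on this part of the wall, which has length at least $\mu$. By (G1), (M2) and the cosine law, the behavior has probability at least $c_1\mu H$. By Lemma 8, such an agent votes for every point within $2\mu$ of $y$.

Next fix $x$ in a deterministic $\mu$-net, at distance at least $(K-1)\mu$ from the wall. Say that a run *aims at* $x$ if its continuation passes within $6\mu$ of $x$ during $[t_1,t_2]$. From a uniform state this has probability at most $C\mu H$. A voter for a point within $\mu$ of $x$ falls into one of two cases.

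In the first case, it tumbles in one of the two windows. By Lemma 8(i), a run just before or just after a tumble in that window aims at $x$. By (M1), this has probability at most $Ch\mu H$.

In the second case, its runs at $t_1$ and $t_2$ are different and both aim at $x$. The first aims at $x$ with probability at most $C\mu H$. Given the state at $t_1$, a tumble before $t_2$ has probability at most $\lambda H$. Each wall hit launches a run aiming at $x$ with conditional probability at most $C/K$, and the expected number of hits is bounded by (M3).

The total probability is at most $C\mu H(h+H+1/K)$. Choose $H$ and $K$ to make this at most $c_1\mu H/10$. Since $N\mu=C_1L$, Chernoff's inequality and a union bound over the nets finish the proof for large $C_1$. ∎

**Lemma 10 (Landmarks).** *For $H$ small, with high probability every landmark is located within $2/N$.*

*Proof.* Fix a landmark at $q$, with vector $\xi$ from (G1). Consider agents that run straight from $t_1-4h$, opposite to a cone direction, and reach $B(q+r\xi/2,c_0r/2)$ during the second half of $[t_1,t_2]$. This has probability at least $crH$. By Lemma 8, all such agents support the grid point nearest $q$.

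Put $\alpha=N^{-10}$. Fix $x$ in a deterministic $\alpha$-net with $|x-q|\ge1/N$, and let $\Gamma$ be the circle of radius $r$ about $x$. By the law of cosines, for $a\le r$, the fraction of a circle with center $y$ and radius $R$ that lies within $a$ of $\Gamma$ is at most
$$C\big(ar/(R|x-y|)\big)^{1/2}.\tag{12}$$

Suppose an agent supports a point within $\alpha$ of $x$. Round its entry time up to $s\in\alpha\mathbb Z$. Then $\big||X(s)-q|-r\big|\le\alpha$. The probabilities of this condition, summed over $s$, total at most $CrH$. By (M1), agents that also tumble in $[t_1-4h,t_2+4h]$ contribute at most $CrH^2$.

For any other supporter, the point $P=X(t_1)+(s-t_1)\dot X(t_1)$ lies within $4\alpha$ of $\Gamma$. There are three possibilities.

1. *There is no wall hit in $[t_1,s-N^{-3}]$.* Then $X(s)$ is within $3N^{-3}$ of $\Gamma$. Applying (12) to circles about $q$ bounds the contribution by $CrH/N$.
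2. *The agent visits $B(x,N^{-3})$.* By (M1), this has probability at most $CN^{-3}$.
3. *Its first wall hit after $t_1$ is at $(y,\tau)$, with $s-\tau\ge N^{-3}$ and $|y-x|\ge N^{-3}$.* Then $P=y+(s-\tau)v$, where $v$ is the incoming velocity. Run the process backward from time $s$. At each hit, $-v$ is drawn with bounded density. By (12), a hit of this kind gives such a $P$ with conditional probability at most $C(\alpha N^6)^{1/2}=CN^{-2}$. By (M3), the contribution is at most $CrHN^{-2}$.

The sum is at most $CrH(H+1/N)+CN^{-3}$. For small $H$, this is less than a tenth of the lower bound in the first paragraph. Since $Nr\ge L^{70}$, Chernoff's inequality permits a union bound over the net and the landmarks. ∎

We can now prove the main result.

**Theorem 1.** *Let $(\log N)^{70}/N\le r\le(\log N)^{-50}$ and $N\ge N_0(\Lambda,\lambda,T)$. For every environment and every set of at most $N$ landmarks, possibly empty, the following hold with probability at least $1-1/N$.*

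*(i) The function $\hat d$ is a metric on $Y$, and*
$$d_{GH}\big((Y,\hat d),(M,d_M)\big)\le C\,\frac{\log N}N.$$

*(ii) For all landmarks or regular events $a,b$, with positions $p_a,p_b$,*
$$\big|\hat d(\pi a,\pi b)-d_M(p_a,p_b)\big|\le C\,\frac{\log N}N.$$

*(iii) For all remaining pairs of landmarks or events, the error is at most $(\log N)^{-27}$.*

*Proof.* By Lemma 9, every square meeting the wall is blocked, and every blocked square lies within $(K+1)\mu$ of the wall. By Lemma 8, $x_0$ lies in $M$ at depth at least $490h$. The connected set $\Phi_\sigma(M)$ and the segment from $x_0$ to $\Phi_\sigma(x_0)$ meet no blocked square. Hence
$$\Phi_\sigma(M)\subset\hat M\subset M.$$

For $y,y'\in Y$, apply $\Phi_\sigma$ to a geodesic between them and join its ends to nearby corners. This gives
$$d_0(y,y')\le(1+C_0\sigma)d_M(y,y')+4\mu.$$
The inclusion $\hat M\subset M$ and (G2) give $d_0\ge d_M-C\sigma$. Thus $|d_0-d_M|\le\delta$, and for distinct points of $Y$,
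$$d_M+2\delta\le\hat d\le d_M+4\delta.$$
These bounds imply the triangle inequality. By (G2) and (G3), $Y$ is $C\sigma$-dense in $(M,d_M)$. This proves (i).

If a position is estimated with error $\alpha$, the nearest point of $Y$ is within geodesic distance $C(\alpha+\sigma)$ of the true position. We have $\alpha\le2/N$ for landmarks by Lemma 10, and $\alpha\le N^{-15}$ for regular events by Lemma 8. This proves (ii).

At times within $\epsilon$ of its grid time, any track is within $9h$ of its agent. By Lemmas 1(e) and 8(ii), every $(i,t)$ is within $D$-distance $CL^2h$ of a pair with a track. For $t$ near $T$, first follow $i$ backward to see this. So (3) gives $\alpha\le CL^{-28}$ for every event, which proves (iii). ∎

Part (ii) replaces Theorem 2 of [1]. Parts (ii) and (iii) give the convergence asserted in its Corollary 1 without landmarks. The lower limit on $r$ is necessary up to the logarithmic factor: if $Nr\to0$, then by (M1) a given landmark meets no agent with probability tending to one.

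### C. Optimality

The lower bound uses small boundary perturbations, as is usual in set estimation [17].

**Theorem 2.** *There is $c>0$ such that, for all large $N$ and any $r$, the following holds for every estimator, even one given all trajectories and landmark positions. For some environment and some set of at most $N$ landmarks, its largest error on geodesic distances between landmarks is at least $c\log N/N$ with probability at least $1/3$.*

*Proof.* Put $s=aL/N$, with $a$ a small constant. Along the middle third of the bottom side of the unit square, place $n=\lfloor N^{1/4}\rfloor$ equally spaced closed isosceles triangles $\Delta_k$, of base $2s$ and height $s$. Put landmarks at both ends of each base. Toss independent fair coins to decide which triangles are cut out of the square. Every outcome is an environment. The two landmarks at $\Delta_k$ are at distance $2\sqrt2s$ if it is cut out, and $2s$ otherwise.

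Fix the coins. By (M1), one agent touches $\Delta_k$ with probability $p_k\le Cs$. We claim that it touches two given triangles with probability
$$p_{kl}\le Cse^{-c\sqrt L}.$$
Suppose it touches $\Delta_k$ first. At the preceding time in $s\mathbb Z$, it is in a fixed disc of radius $3s$. These possibilities have total probability at most $Cs$, and in each the direction is uniform.

The agent must then reduce its distance to the base midpoint of $\Delta_l$ by a factor of at least $N^{1/2}$. By (M3), it uses more than $\sqrt L$ runs with probability at most $Ce^{-c\sqrt L}$. Otherwise, some run reduces the distance by a factor of at least $e^{\sqrt L/2}$. Each run does so with conditional probability at most $Ce^{-\sqrt L/2}$. This proves the claim.

Let $W$ count the triangles touched by no agent. For small $a$,
$$\mathbb EW\ge n(1-Cs)^N\to\infty.$$
Since $Np_{kl}\to0$, two given triangles are both untouched with probability at most $(1+o(1))(1-p_k)^N(1-p_l)^N$. Chebyshev's inequality gives $W\ge1$ with probability $1-o(1)$, uniformly in the coins.

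Given the trajectories, let $\Delta_k$ be the first untouched triangle. Changing its coin affects their likelihood only through the initial density $|M|^{-N}$, hence by a factor $1+O(Ns^2)$. Both values of this coin therefore have posterior probability $1/2+o(1)$. Any estimate of the corresponding distance errs by at least $(\sqrt2-1)s$ with probability at least $1/2-o(1)$. Some outcome of the coins attains this average. ∎

The shortest-path metric $d_G$ of [1] does not achieve the bound of Theorem 1(ii).

**Proposition 1.** *Suppose $Nr\ge\log N$ and $Nr^2\le c$, with $c$ small. For any set of at most $N$ landmarks, with probability at least $c$ there are two regular events with $d_G\ge c/(Nr)$ and $d_M=o(1/(Nr))$.*

*Proof.* Fix a disc of constant radius and depth. With probability at least $cr$, two given agents meet in it at a time in $[T/3,2T/3]$, with relative speed at least $1/2$, and run straight for time $c$ on both sides. Call this event *isolated* if neither has any other contact within time $a/\nu$ of its midpoint.

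Each other agent prevents isolation with conditional probability at most $Cr(a/\nu+r)$, by (M1). So does each landmark, because the location of the event has bounded density. For small $a$ and $Nr^2$, the total is at most $1/2$. The number $W$ of pairs with an isolated event thus satisfies $\mathbb EW\ge cN^2r$.

Given one trajectory, other agents meet it independently, each with probability at most $Cr$. Counting all pairs that meet gives
$$\mathbb EW^2\le C(N^4r^2+N^3r^2+N^2r)\le C(N^2r)^2.$$
By the Paley–Zygmund inequality, $W\ge cN^2r$ with probability at least $c$. Two isolated events then lie within $C/(N\sqrt r)=o(1/\nu)$ of each other. Every edge of the encounter graph at an isolated event has weight at least $a/\nu$. ∎

## VI. Topological Inference

The stability bounds of [1, Theorem 3] contain the landmark spacing, so they tend to zero only when landmarks fill the environment. Our bound has no such term.

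**Theorem 3.** *Under the hypotheses of Theorem 1, with or without landmarks, with probability at least $1-1/N$,*
$$d_B\big(\mathrm{Dgm}(Y,\hat d),\ \mathrm{Dgm}(M,d_M)\big)\le C\,\frac{\log N}N$$
*in every homological degree.*

*Proof.* Combine Theorem 1(i) with (1). ∎

For comparison, an isolated event in Proposition 1 remains a separate component of the Rips complex of $d_G$ up to scale $c/(Nr)$. The Rips complexes of $M$ are connected at every positive scale. So, under the hypotheses of that proposition, the degree-zero diagram of the full encounter point cloud has error at least $c/(Nr)$ with probability at least $c$.

## VII. Conclusion and Future Work

For independent correlated random walks with cosine reflection, encounter records determine geodesic distances between landmarks at the optimal rate $\log N/N$, the same as with full knowledge of the trajectories. The environment and its persistence diagrams can be recovered with this accuracy without landmarks. The minimax lower bound is proved for landmark distances only.

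The logarithmic exponents were chosen to simplify the proofs and are far from practical. Natural next steps are to reach radii of order $\log N/N$, to treat a fixed radius, to determine the effect of timing noise, and to allow agents to pause or deflect one another.
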